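# A weak-noise barrier for the spectral moment closure of spiking neurons, and a closure of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure of Vinci, Benzi and Mattia obtains the firing rate of a population of leaky integrate-and-fire neurons from $N$ moments of the membrane potential and the $N$ dominant Fokker–Planck eigenmodes. We study its linear response to the mean input, at fixed suprathreshold drive and weak noise $\sigma$. For even $N$ between $C\log(1/\sigma)$ and $c\sigma^{-2}$, its largest error over all frequencies exceeds $(4/3)^N$, and it predicts a false instability at exponentially weak excitatory coupling. For $\log(1/\sigma)\ll N\ll\sigma^{-2}$, its error at each fixed nonzero frequency is $(\pi\nu_0\tau)^{-N}e^{o(N)}$, where $\nu_0$ is the firing rate and $\tau$ the membrane time constant. We then change only the coefficients of the closure and reach any fixed accuracy, uniformly in frequency, with $O(\sigma^{-1})$ moments. For small fixed error this order is optimal among all finite-dimensional models.

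---

A reduced model of a neuronal population is most useful when one knows how its error depends on the number of variables. This question is hardest for regularly firing neurons, which keep their phase over many spikes and therefore have many slow collective modes.

Moment methods describe such populations through a few statistics of the membrane potential [1,2]. Spectral methods retain the slowest modes of the density equation [3–5], whose eigenvalues are determined by the inter-spike interval distribution [6,7]. An operator theory for these modes has recently been developed [8].

Vinci, Benzi and Mattia [9] joined the two approaches by recovering $N$ mode amplitudes from $N$ moments (see also [10]). Their simulations with two to six moments agree well with the Fokker–Planck (FP) equation. They argue that the method applies in the drift-dominated regime and improves as moments are added. To our knowledge, no error bound relating $N$ to the noise strength is available.

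In this *Letter* we prove such bounds for the linear response of leaky integrate-and-fire (LIF) neurons to the mean input, at fixed suprathreshold drive and small $\sigma$. The spectral closure with even $N$ cannot be uniformly accurate before $N$ is of order $\sigma^{-2}$. Below that order it suffers from an analogue of Runge's phenomenon, which reaches every fixed nonzero frequency when $\nu_0\tau<1/\pi$. A different closure of the same moment equations needs only order $\sigma^{-1}$ moments, and no finite-dimensional model has a better order.

***Population density and linear response —*** We set $\tau=1$ and $D=\sigma^2/2$, and write $\theta$ and $r$ for threshold and reset. There is no refractory period and no lower barrier. Fix $\mu>\theta>r$ and put
$$b(v)=\mu-v,\qquad b_\theta=b(\theta),\qquad b_r=b(r),\qquad T=\log(b_r/b_\theta).$$
Thus $T$ is the noiseless inter-spike interval. Throughout, $D$ is sufficiently small. Constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $\mu,\theta,r$ and on parameters declared fixed.

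The density $p$ on $v\le\theta$ solves
$$\partial_tp=-\partial_v(bp)+D\partial_v^2p+\nu\,\delta(v-r),\qquad p(\theta)=0,\qquad \nu=-D\partial_vp(\theta).$$
With $\mathcal L^\dagger=b\partial_v+D\partial_v^2$ and $[F]=F(\theta)-F(r)$, this gives
$$\frac{d}{dt}\langle F|p\rangle=\langle\mathcal L^\dagger F|p\rangle-[F]\,\nu. \tag{1}$$
The operator $\mathcal L^\dagger$ preserves the space $\mathcal P_N$ of polynomials of degree at most $N$. The equations for $m_k=\langle v^k|p\rangle$, $1\le k\le N$, are therefore closed by any rule
$$\nu=\Phi(\mu)+\vec G(\mu)\cdot\big(\vec m-\vec m_0(\mu)\big). \tag{2}$$
Here $\Phi=\nu_0$ and $\vec m_0$ are the rate and moments of the stationary density $\phi_0$. The *spectral closure* [9] takes $\vec G=\vec1\cdot\mathbf U^{-1}$ with $U_{kn}=\langle v^k|\phi_n\rangle$. The $\phi_n$ are the $N$ least damped nonstationary eigenmodes, normalized to unit flux. We take $N$ even so that conjugate pairs are kept together.

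A small modulation of $\mu$ proportional to $e^{st}$ produces, per unit amplitude,
$$\langle(s-\mathcal L^\dagger)F|\delta p\rangle=\langle F'|\phi_0\rangle-[F]\,\delta\nu. \tag{3}$$
We denote $\delta\nu$ by $R(s)$ for the FP equation and by $R_N(s)$ for the spectral closure. The norm $\|\cdot\|_\infty$ is the supremum over $s=i\omega$.

Let $u(v,s)$ be the solution of $\mathcal L^\dagger u=su$ with $u\sim b^{-s}$ as $v\to-\infty$. It is a Hermite function, entire in both variables, and $u'(v,s)=s\,u(v,s+1)$. Moreover $H_k=u(\cdot,-k)$ is a polynomial of degree $k$ [11]. Define
$$\psi=\frac{u}{u(\theta,s)},\qquad q=\frac{u'}u,\qquad W(s)=\int_r^\theta q\,dv,\qquad f=\psi(r)=e^{-W}.$$
The FP eigenvalues are the zeros of $[u]$, and $f$ is the Laplace transform of the interval density [6,7,12]. Taking $F=u$ in (3), and $F=u'$ in the stationary form of (1), gives the known response [12,13]
$$R=\frac{\langle u'|\phi_0\rangle}{[u]}=R_r+\frac{R_\theta-R_r}{1-f},\qquad R_v=\frac{\Phi\,q(v,s)}{s+1}\quad(v=r,\theta). \tag{4}$$
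The stationary form of (1) and its $\mu$-derivative, evaluated on $F=u$ as $s\to0$, give $\Phi=1/W'(0)$ and $R(0)=\partial_\mu\Phi$.

***Spectrum at weak noise —*** Approximate weak-noise eigenvalues are well known [3,4,6]. We need estimates that remain uniform up to mode numbers of order $1/D$.

Put $\Delta=\sqrt{b^2+4Ds}$ and $q_0=2s/(b+\Delta)$, so that $Dq_0^2+bq_0=s$. The Riccati equation for $q$ shows that $E=q-q_0$ satisfies
$$DE'=-(\Delta+DE)E-Dq_0/\Delta,\qquad E(-\infty)=0.$$
For $\operatorname{Re}s\ge-b_\theta^2/8D$ we have $\operatorname{Re}\Delta\ge b/\sqrt2$ and $|Dq_0/\Delta|<2$. Hence $|E|$ decreases whenever $|E|=4/b_\theta$. It follows that $u\ne0$ and $|E|\le4/b_\theta$ for all $v\le\theta$.

On $\operatorname{Re}s\ge-b_\theta^2/16D$, Cauchy's estimate gives $\partial_s^jE=O(D^j)$. Also $E$ vanishes at $s=0$ and is real for real $s$. Thus $|E|\lesssim\min(1,D|s|)$ and $|\operatorname{Re}E(v,i\omega)|\lesssim\min(1,D^2\omega^2)$.

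Set $I=[r-1,\theta]$ and $w=|s|/\sqrt{1+D|s|}$. For $v\in I$ and $s$ in this half-plane,
$$|q|\asymp w,\qquad q=\frac sb+O(D|s|+D|s|^2),\qquad \operatorname{Re}q(v,i\omega)\gtrsim\frac{Dw^2}{1+Dw}. \tag{5}$$
The last bound uses $(b+2D\operatorname{Re}q_0)\operatorname{Re}q_0=D|q_0|^2$, valid for imaginary $s$.

Next, with $\gamma=e^{-b^2/2D}$, integration by parts gives
$$D\gamma\,\bar u u'(v)=\int_{-\infty}^v\gamma\,(D|u'|^2+s|u|^2).$$
So $\operatorname{Re}q\ge0$ and $|\psi|\le1$ when $\operatorname{Re}s\ge0$. The identity also shows that $q/s$ is analytic off $(-\infty,0]$, is positive for $s>0$, and has nonpositive imaginary part in the upper half-plane. These properties characterize Stieltjes functions [14]. Since $q/s\to0$ as $s\to+\infty$, there is a positive measure $\varrho$ with
$$\frac{q(r,s)}s=\int\frac{d\varrho(y)}{y+s},\qquad \operatorname{supp}\varrho\subset\Big[\frac{b_\theta^2}{8D},\infty\Big),\qquad \int\frac{d\varrho}{y^2}=\frac{D}{b_r^3}\big(1+O(D)\big). \tag{6}$$
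The support follows from analyticity, and the last identity from the $s^2$ coefficient of $q_0+E$.

To locate the eigenvalues, note that uniformly on $\operatorname{Re}z\ge-b_\theta^2/8$,
$$DW(z/D)=W_0(z)+O(D),\qquad W_0(z)=\tfrac12\int_r^\theta\big(\sqrt{b^2+4z}-b\big)\,dv.$$
Here $W_0'(0)=T$ and $W_0''(0)<0$. Hence $\Phi=1/T+O(D)$, and $W$ is bi-Lipschitz on a disc $|s|\le c/D$. The eigenvalues in this disc are $\lambda_n=W^{-1}(2\pi in)$. Expanding the inverse function gives
$$\frac{d\lambda_n}{dn}=i\Omega-c_*Dn+O(D^2n^2),\qquad \Omega=2\pi\Phi,\qquad 0<c_*\asymp1. \tag{7}$$

We have $\operatorname{Re}W_0>0$ on $\{\operatorname{Re}z\ge0\}\setminus\{0\}$, and $\operatorname{Re}W_0\to\infty$ as $|z|\to\infty$ in $\operatorname{Re}z\ge-b_\theta^2/8$. By compactness, all eigenvalues outside the disc have real part below $-c'/D$. For small $DN$, the retained eigenvalues are therefore exactly the $\lambda_n$ with $0<|n|\le N/2$.

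Finally, (4), (5) and the maximum principle give
$$|1-f(i\omega)|\gtrsim D\min(1,|\omega|),\qquad |R(s)|\lesssim1/D\quad(\operatorname{Re}s\ge0). \tag{8}$$

***Error of the spectral closure —*** The closure turns out to be a rational interpolant. Equation (1) with $F=H_k$ gives
$$\langle H_k|\phi_n\rangle=-\frac{[H_k]}{\lambda_n+k}.$$
For small $DN$, none of $-1,\dots,-N$ is an eigenvalue, so $[H_k]\ne0$. In this basis $\mathbf U$ is a Cauchy matrix with rescaled rows, and it is invertible. Its columns are eigenvectors of the closed moment system, whose eigenvalues are thus the retained $\lambda_n$.

At $s=-k$ and $F=H_k$, the left side of (3) vanishes. Rule (2) is also exact in stationary states. Hence
$$R_N(-k)=R(-k),\qquad k=0,1,\dots,N. \tag{9}$$
The nodes are real, while the poles lie close to the imaginary axis. Their mismatch is measured by
$$B(s)=\frac{s(s+1)\cdots(s+N)}{\prod_{0<|n|\le N/2}(s-\lambda_n)}.$$

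**Theorem 1.** *Fix $A\ge1$. There are $c_0,C_0>0$ such that the following holds for small $D$ and every even $N$ with*
$$C_0\log(1/D)\le N\le c_0/D. \tag{10}$$
*For $\operatorname{Re}s\ge0$ and $|s|\le AN$,*
$$R_N(s)-R(s)=\frac{\Phi D}{b_r^3}\,B(s)\,e^{\eta(s)},\qquad |\operatorname{Re}\eta|\lesssim DN^2,\quad|\operatorname{Im}\eta|\lesssim DN. \tag{11}$$

*Proof.* We use Hermite's contour formula for interpolation with prescribed poles [15]. Let $\Gamma$ be the circle $|z|=aN$, where $a\in[a_0,a_0+1]$ and $a_0>A+1$ is a large constant. The constants $c_0$ and $C_0$ are chosen after $a_0$.

By (7), we can choose $a$ so that $\Gamma$ stays at distance at least $\Omega/4$ from all eigenvalues. Since $W$ is bi-Lipschitz, $|1-f|\gtrsim\max(1,|f|)$ on $\Gamma$.

By (9), the only poles of $(R-R_N)/B$ inside $\Gamma$ are the discarded eigenvalues $\lambda_m$. Outside $\Gamma$, the function $R_N/B$ is analytic and $O(1/z)$. The residue theorem gives
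$$\frac{R-R_N}{B}(s)=\frac1{2\pi i}\oint_\Gamma\frac{R(z)\,dz}{B(z)(z-s)}-\sum_{\substack{|m|>N/2\\|\lambda_m|<aN}}\frac{\operatorname{Res}_{\lambda_m}R}{B(\lambda_m)(\lambda_m-s)}. \tag{12}$$
We estimate the sum, and then the two parts of $R$ in (4).

The residues equal $(R_\theta-R_r)/W'=O(1)$, and $|\lambda_m-s|\gtrsim D$. By (7),
$$|\lambda_m+k|\ge\Omega|m|(1-CDN),\qquad |\lambda_m-\lambda_n|\le\Omega|m-n|(1+CDN).$$
Since $|m|\lesssim N$,
$$|B(\lambda_m)|\ge e^{-CDN^2}\prod_{n=1}^{N/2}(1-n^2/m^2)^{-1}\ge e^{cN}.$$
The sum is therefore $O(ND^{-1}e^{-cN})$.

For $z=aNe^{i\alpha}$, expansion of the logarithms gives
$$\frac1N\log\Big|\frac{B(z)}z\Big|=\frac{\cos\alpha}{2a}-\frac{\beta\cos2\alpha}{a^2}+O\big(a^{-3}+N^{-1}+DN\big), \tag{13}$$
where $\beta=(4+\Omega^2)/24$ and the implied constant does not depend on $a$. Also $N^{-1}\log|f|=-Ta\cos\alpha+O(a^2DN)$. For large $a$,
$$\frac{\cos\alpha}{2a}+Ta\max(0,-\cos\alpha)-\frac{\beta\cos2\alpha}{a^2}\ \ge\ \frac{|\cos\alpha|}{2a}+\frac{\beta(1-2\cos^2\alpha)}{a^2}\ \ge\ \frac\beta{a^2}.$$
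Thus $|(1-f)B|\ge e^{cN}$ on $\Gamma$, and the part $(R_\theta-R_r)/(1-f)$ contributes $O(e^{-cN})$.

For the part $R_r$, insert (6). For each $y$, the only pole outside $\Gamma$ is $z=-y$, so
$$\frac1{2\pi i}\oint_\Gamma\frac{R_r(z)\,dz}{B(z)(z-s)}=\Phi\int\frac{y\,d\varrho(y)}{(y-1)(y+s)B(-y)}.$$
On the support of $\varrho$, the number $B(-y)$ is real and equals $-y\,e^{O(DN^2)}$. Moreover $(y-1)(y+s)=y^2(1+O(DN))$. Since $\varrho$ is positive, there is no cancellation. By (6), this contribution is $-\Phi Db_r^{-3}e^{\eta}$, with $\eta$ bounded as in (11).

For small $c_0$ and large $C_0$, the other contributions are at most $D$ times this one and can be absorbed in $\eta$. ∎

To include recurrence, let $\mu=\mu_{\rm ext}+g\nu$ at fixed $\sigma$, with $\mu_{\rm ext}$ adjusted to keep the same stationary state. In the notation of [9], this is the limit $K\to\infty$ at fixed $g=KJ$. Growing modes correspond to roots of $gR(s)=1$, or of $gR_N(s)=1$ for the closure, with $\operatorname{Re}s>0$.

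**Corollary.** *For suitable $c_0,C_0$, small $D$, and even $N$ in the range (10):*

*(i) For each fixed $\omega\neq0$,*
$$\log|R_N(i\omega)-R(i\omega)|=-N\log(\pi\Phi)+O\big(DN^2+\log(1/D)\big).$$

*(ii) $\|R_N-R\|_\infty\ge(4/3)^N$.*

*(iii) For every $g$ in the nonempty interval $[e^{-cN},cD]$, the closed moment system has a real positive eigenvalue, whereas $gR=1$ has no root with $\operatorname{Re}s\ge0$.*

*Proof.* (i) We have $|\lambda_n|=\Omega|n|e^{O(D|n|)}$. For large $|n|$, $|1-i\omega/\lambda_n|=e^{O(1/|n|)}$. The boundedly many remaining factors lie between $cD$ and $C$. Up to the stated error, $|B(i\omega)|$ therefore equals
$$\frac{N!}{\Omega^N\,((N/2)!)^2}=\Big(\frac2\Omega\Big)^Ne^{O(\log N)}.$$

(ii) Take $\omega=\Omega(N/2+1)$. The numerator of $B$ has modulus at least $(\Omega N/2)^N$. By (7), its denominator has modulus at most
$$\Omega^N\prod_{j=1}^N(j+1+CDN^2)\le(\Omega N)^N\exp\Big(N\int_0^1\log\big(t+2/N+CDN\big)\,dt\Big).$$
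The integral tends to $-1$ as $c_0,D\to0$. Since $e/2>4/3$, the claim follows from (11).

(iii) By (11), and (13) with $\alpha=0$, we have $R_N(aN)\ge e^{cN}$ for a large fixed $a$. By (8), $|gR|<1$ on the closed right half-plane, and in particular $gR_N(0)<1$. The intermediate value theorem gives a root in $(0,aN]$. ∎

***A bound for every low-dimensional model —*** The linearization of any autonomous model with $N$ state variables has a real rational transfer function of degree at most $N$. This limits what any other closure can achieve.

**Theorem 2.** *There are $c,C>0$ such that, for every $M\ge1$ and all $D<D_0(M)$, each real rational function $\widetilde R$ of degree at most $M/\sqrt D$ satisfies*
$$\|\widetilde R-R\|_\infty\ge c\,e^{-CM^2}.$$

*Proof.* Put $n=M/\sqrt D$ and consider $10n/T\le\omega\le20n/T$. By (5), as $D\to0$,
$$R_\theta=\Phi/b_\theta+o(1),\qquad R_r=\Phi/b_r+o(1),\qquad W=iT\omega+O(M^2).$$
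There are thus at least $3n$ successive frequencies at which $f$ alternates between $i|f|$ and $-i|f|$. At these points $e^{-CM^2}\le|f|\le1$, and
$$\operatorname{Im}R=\pm\Phi\Big(\frac1{b_\theta}-\frac1{b_r}\Big)\frac{|f|}{1+|f|^2}+o(1).$$
If the bound failed, $\operatorname{Im}\widetilde R(i\omega)$ would have the same alternating signs. But it is a polynomial of degree at most $2n$ divided by a nonnegative one, so it changes sign at most $2n$ times. ∎

Theorem 2 with $M=1$ covers all $N$ below the range (10). The spectral closure thus has $\|R_N-R\|_\infty\ge c$ for *every* even $N\le c_0/D$.

***A closure of optimal order —*** Following Grad's idea in kinetic theory [16], we represent the density as $\phi_0$ times a polynomial in $\mathcal P_N$. Matching the moments and taking the threshold flux gives
$$\nu=\Phi\sum_{j,k=0}^N\theta^j\,(\mathbf H^{-1})_{jk}\,\langle v^k|p\rangle,\qquad \mathbf H_{jk}=\langle v^{j+k}|\phi_0\rangle. \tag{14}$$
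This rule has the form (2). The Hankel matrix $\mathbf H$ is always positive definite. Its entries follow from $\Phi$ through the stationary form of (1), so no eigenvalues are needed. Let $R_N^{\rm H}$ be its response.

**Theorem 3.** *Without coupling, closure (14) is linearly stable for every $N$. There are $M_0,C$ such that, whenever $M=N\sqrt D$ satisfies $M_0\le M\le D^{-1/5}$,*
$$\|R_N^{\rm H}-R\|_\infty\le C\,M^{-1/2}.$$

Together, Theorems 2 and 3 give a sharp criterion. As $\sigma\to0$, closures with at most $N(\sigma)$ moments can have uniform error tending to zero **if and only if $\sigma N(\sigma)\to\infty$**.

We now prove Theorem 3. All constants below are independent of $M$. Let $\rho=\phi_0/\Phi$ and $(F,h)=\int F\bar h\rho$, with norm $\|\cdot\|$. Since $b\rho-D\rho'=1_{v>r}$,
$$(-\mathcal L^\dagger F,h)=D(F',h')-\int_r^\theta F'\bar h\,dv. \tag{15}$$
The density $h\rho$ has flux $h(\theta)$. A real perturbation of this form obeys
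$$\tfrac12\tfrac d{dt}\|h\|^2=-D\|h'\|^2-\tfrac12[h]^2,$$
an energy identity of the kind used for upwind Galerkin schemes [17]. The right side vanishes only for constant $h$, which is zero if the perturbation has zero mass. This proves stability.

Let $\kappa\in\mathcal P_N$ be the real polynomial with $(h,\kappa)=h(\theta)$ for all $h\in\mathcal P_N$. Then (14) reads $\nu=\langle\kappa|p\rangle$. In the setting of (3), it becomes
$$\delta\nu=\langle\kappa|\delta p\rangle+d,\qquad d=\partial_\mu\Phi-\langle\kappa|\partial_\mu\phi_0\rangle=-\Phi\,(\partial_\mu\log\rho,\kappa).$$

For $s=i\omega$, define
$$\mathcal A(F,h)=((s-\mathcal L^\dagger)F,h)+F(\theta)\bar h(\theta).$$
By (15),
$$\operatorname{Re}\mathcal A(h,h)=\|h\|_E^2:=D\|h'\|^2+\tfrac12|h(\theta)|^2+\tfrac12|h(r)|^2.$$
Hence a unique $\psi_N\in\mathcal P_N$ satisfies $\mathcal A(\psi_N,h)=\bar h(\theta)$ for all $h\in\mathcal P_N$. Equivalently, $(s-\mathcal L^\dagger)\psi_N=(1-\psi_N(\theta))\kappa$. Taking $F=\psi_N$ in (3), and recalling (4), we obtain
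$$R_N^{\rm H}=\frac{\Phi\,(\psi_N',1)+d\,(1-\psi_N(\theta))}{1-\psi_N(r)},\qquad R=\frac{\Phi\,(\psi',1)}{1-\psi(r)}. \tag{16}$$
It remains to bound $d$ and to compare $\psi_N$ with $\psi$.

***Polynomials and boundary layers —*** Write $x=\theta-v$ and $\xi=x/D$. On $(r,\theta)$,
$$\rho=\int_0^\xi e^{-bt+Dt^2/2}\,dt,$$
and the integrand equals $e^{-bt}+O(Dt^2e^{-b_\theta t})$. Differentiating the integral and using this estimate gives
$$\rho\asymp\min(1,\xi),\qquad |\rho'-\rho/b|\lesssim D+D^{-1}e^{-c\xi},\qquad x\rho'\ge-\xi e^{-b_\theta\xi}\ge-C\rho, \tag{17}$$
$$\partial_\mu\log\rho=-\frac1b+Y(\xi)+O(D),\qquad Y(\xi)=\frac{\xi}{e^{b_\theta\xi}-1}. \tag{18}$$
Below the reset, $D\rho'=b\rho$, $\rho\lesssim e^{-b_r(r-v)/D}$ and $|\partial_\mu\log\rho|\lesssim1+(r-v)/D$.

Let $\|\cdot\|_0$ be the unweighted $L^2(r,\theta)$ norm, and let $\|h\|_-=\|h1_{v<r}\|$. Then $\int|\rho'|\lesssim1$ and $\|\rho'\|_0+\|\rho'/\rho\|_-\lesssim D^{-1/2}$.

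We use the classical polynomial inequalities [18]. Nikolskii's inequality, $\sup_{[r,\theta]}|h|\lesssim N\|h\|_0$, shows that the region $x<c/N^2$ carries at most half of $\|h\|_0^2$. On the rest of $(r,\theta)$ we have $\rho\gtrsim M^{-2}$. Hence, for $h\in\mathcal P_N$,
$$\|h\|_0\lesssim M\|h\|,\qquad\|h'\|_0\lesssim N\|h\|_E,\qquad\|\kappa\|\lesssim NM. \tag{19}$$
We also have
$$|h(v)|\lesssim(1+N\sqrt x)\|h\|_E\quad(r\le v\le\theta),\qquad \|h\|_-\lesssim\sqrt D\,\|h\|_E. \tag{20}$$
The first bound follows from (19) by Cauchy–Schwarz. The second follows by integrating $b_r\|h\|_-^2\le D\int_{v<r}|h|^2\rho'$ by parts.

Put $S=\sup_{[r-1,r]}|h|$. Chebyshev's inequality gives $|h(v)|\le(4(r-v))^NS$ for $v\le r-1$. Since $DN$ is small,
$$\|h1_{v<r-1}\|\lesssim e^{-c/D}S,\qquad\|h\|_-\lesssim\sqrt D\,S. \tag{21}$$

Fix a real $h_0\in\mathcal P_N$ within $O(e^{-cN})$ of the analytic function $1/b$ in $C^1(I)$. Fix also a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Parametrize $I$ by $x=\ell\sin^2(\vartheta/2)$, where $\ell=\theta-r+1$.

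**Lemma 1.** *Let $F$ be smooth on $I$, with $|F|\lesssim1$ and $F=0$ for $x\ge X$, where $N^{-2}\le X\le(\theta-r)/4$. Suppose that, for every fixed $k$, its Fourier coefficients in $\vartheta$ satisfy*
$$|F_n|\lesssim\sqrt X\,(|n|\sqrt X)^{-k}\qquad(|n|\ge N/2). \tag{22}$$
*Then some $P\in\mathcal P_N$ satisfies, on $I$, for every fixed $k$ and $j=0,1,2$,*
$$|\partial_v^j(F-P)|\lesssim N^{2j}\,\big(N^2(X+x)\big)^{-k}.$$

*Proof.* Take $P=\sum_n\chi(|n|/N)F_ne^{in\vartheta}$, which is even in $\vartheta$ and hence lies in $\mathcal P_N$. For $x\le2X$, sum (22) using Markov's bound $|\partial_v^j\cos n\vartheta|\lesssim n^{2j}$.

For $x\ge2X$, we have $F=0$, and the angular distance to the support of $F$ is at least $c\sqrt x$. The convolution kernel defining $P$ is $O(N(N|\vartheta|)^{-k})$ for every $k$. So $|P|\lesssim(N^2x)^{-k}$ for every $k$. Markov's inequality on $[\min(x,\ell/2),\ell]$ bounds the derivatives. ∎

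**Lemma 2.** *$|d|\lesssim M^{-1/2}$.*

*Proof.* The polynomial $x\kappa'$ vanishes at $\theta$, so $(x\kappa',\kappa)=0$. Integration by parts gives $\int\kappa^2x\rho'=\|\kappa\|^2$. We have $x\rho'\ge-C\rho$ above the reset and $x\rho'\gtrsim\rho/D$ below it. Therefore
$$\|\kappa\|_-\lesssim\sqrt D\,\|\kappa\|\lesssim M^2.$$

Apply Lemma 1 to $F=\chi(x/X)Y(x/D)$ with $X=DM$. Its $k$th angular derivative is $O(D^{-k/2})$. This gives (22), because $|n|\sqrt X\lesssim(|n|\sqrt D)^{3/2}$ for $|n|\ge N/2$.

Put $Z=\partial_\mu\log\rho+h_0-P$. By (18) and (21),
$$\|Z1_{v>r}\|\lesssim D+\sqrt D\,M^{-3},\qquad\|Z\|_-\lesssim\sqrt D.$$
Since $Y(0)=1/b_\theta$, we also have $|(P-h_0)(\theta)|\lesssim M^{-3}$. Consequently
$$|d|\lesssim|(Z,\kappa)|+M^{-3}\lesssim M^2\sqrt D+M^{-1}\lesssim M^{-1/2},$$
where the last step uses $M\le D^{-1/5}$. ∎

**Lemma 3.** *Suppose $P\in\mathcal P_N$ satisfies $|\mathcal A(P,h)-\bar h(\theta)|\le\delta\|h\|_E$ for all $h\in\mathcal P_N$. Then $e=\psi_N-P$ has $\|e\|_E\le\delta$. If also $|\omega|\gtrsim N$, then $|(e',1)|\lesssim M\delta$.*

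*Proof.* For the first claim, take $h=e$. For the second, take $h=h_0$. Equations (15) and (19) give $|\omega|\,|(e,h_0)|\lesssim N\delta$, so $|(e,h_0)|\lesssim\delta$. Moreover,
$$(e',1)+(e,h_0)=\int e\,(h_0\rho-\rho').$$
By (17) and (20), this integral is $O(M\delta)$ above the reset and $O(\delta)$ below it. ∎

***Effectiveness of the new closure —*** We finish the proof of Theorem 3 in three frequency bands. The relation $u'=s\,u(\cdot,s+1)$ gives $\psi^{(n)}=\psi\prod_{j<n}q(v,s+j)$. By (5), $|\psi^{(n)}|\le C^n\prod_{j<n}(w+j)$ on $I$. Summing the Taylor series gives
$$|\psi(v+z)-\psi(v)|\le e^{Cw|z|}-1\qquad(v\in I,\ z\in\mathbb C,\ |z|\le c). \tag{23}$$
The residual in Lemma 3 is
$$\mathcal A(P,h)-\bar h(\theta)=((s-\mathcal L^\dagger)P,h)+(P(\theta)-1)\bar h(\theta).$$

*Low frequencies: $|\omega|\le c_1N$.* By (5) and (23), $|\psi-1|\lesssim|\omega|e^{C|\omega|}$ on a fixed complex neighborhood of $I$. For small $c_1$, Chebyshev truncation gives $P\in\mathcal P_N$ within $O(|\omega|e^{-cN})$ of $\psi$ in $C^2(I)$.

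By (20) and (21), Lemma 3 applies with $\delta\lesssim|\omega|e^{-cN}$. Powers of $N$ and $1/D$ are absorbed by decreasing $c$, since $N\ge D^{-1/2}$. Using (21) and $|\psi'|\lesssim|\omega|$ outside $I$, we get
$$|(\psi_N'-\psi',1)|+|\psi_N(r)-f|+|\psi_N(\theta)-1|\lesssim|\omega|e^{-cN}.$$
Equations (8) and (16) now give $|R_N^{\rm H}-R|\lesssim e^{-cN}$. The point $\omega=0$ follows by continuity.

*Middle frequencies: $c_1N\le|\omega|\le M^3/D$.* Here $w\gtrsim N$ and $Dw\le M^{3/2}$. Choose
$$X=M^{1/4}\,\frac{1+Dw}{Dw^2},\qquad \zeta=\chi(x/X),\qquad F=\zeta\psi.$$
Then
$$X\lesssim M^{-3/4},\qquad N^2X\ge M^{3/4},\qquad w^2X\le2N^2M^{-1/4}.$$
By (5), $|\psi|\le\varepsilon:=e^{-cM^{1/4}}$ for $x\ge X/2$.

We verify (22) with a standard almost-analytic extension. Regarding $\zeta$ as a function of $\vartheta$, set
$$\zeta^\sharp(\vartheta+iy)=\chi(y/\sqrt X)\sum_{j\le k}\zeta^{(j)}(\vartheta)\frac{(iy)^j}{j!},\qquad y\ge0.$$
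It is supported in $|\vartheta|,y\lesssim\sqrt X$, and $|\bar\partial\zeta^\sharp|\lesssim X^{-1/2}(y/\sqrt X)^k$. On that support, (23) gives $|\psi|\le e^{Cw\sqrt Xy}\le e^{ny/2}$ for $n\ge N/2$ and large $M_0$. Stokes' formula for $\zeta^\sharp\psi e^{in\vartheta}$ yields
$$|F_{\pm n}|\lesssim\int_0^\infty(y/\sqrt X)^ke^{-ny/2}\,dy\lesssim\sqrt X\,(n\sqrt X)^{-k-1}.$$

Let $P$ be given by Lemma 1. Then $|P(\theta)-1|\lesssim M^{-3}$ and, on $I$,
$$|(s-\mathcal L^\dagger)(P-F)|\lesssim M^2N^2\big(N^2(X+x)\big)^{-k}.$$
By (20) and (21), the contribution of this term to $\delta$ is $O(M^2(N^2X)^{3/2-k})$, which is $O(M^{-3})$ for large fixed $k$.

The remaining part of the residual is
$$((s-\mathcal L^\dagger)F,h)=-\int\big((b\zeta'+D\zeta'')\psi+2D\zeta'\psi'\big)\rho\bar h\,dv,$$
where primes again denote $v$-derivatives. Integrate once by parts, using the primitives $\psi/q(v,s-1)$ of $\psi$ and $\psi$ of $\psi'$. On the support of $\zeta'$ we have $|q(v,s-1)|\asymp w$, $\rho\lesssim\min(1,X/D)$ and $|\rho'|\lesssim\rho/X$. By (19) and (20), the integral is bounded by a constant times
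$$\varepsilon\Big(\frac1w+D\Big)\Big(\frac{\sup_{x\le X}|h|}X+\frac{\|h'\|_0}{\sqrt X}\Big)\lesssim\varepsilon\,\frac{(1+Dw)N}{w\sqrt X}\,\|h\|_E\lesssim\varepsilon M^2\|h\|_E.$$

Lemma 3 thus applies with $\delta\lesssim M^{-3}$. The quantities $P(r)$, $f$ and $(P'-\psi',1)=-\int(P-\psi)\rho'$ are also $O(M^{-3})$, and $(\psi',1)=O(1)$. Equation (16) and Lemma 2 give $|R_N^{\rm H}-R|\lesssim M^{-1/2}$.

*High frequencies: $|\omega|\ge M^3/D$.* Here (4) and (5) give $|R|\lesssim M^{-3/2}$, and we show that $R_N^{\rm H}$ is small too. The real part of $\mathcal A(\psi_N,\psi_N)=\bar\psi_N(\theta)$ gives $\|\psi_N\|_E\le\sqrt2$. Its imaginary part and (19) give
$$|\omega|\,\|\psi_N\|^2\lesssim1+NM\|\psi_N\|.$$
Hence $\|\psi_N\|\lesssim\sqrt D/M$ and $\|\psi_N\|\,\|\psi_N'\|\lesssim1/M$. The trace inequality on $[r,(r+\theta)/2]$, where $\rho\asymp1$, yields $|\psi_N(r)|^2\lesssim1/M$.

Near threshold, apply $\int Q\,dx=-\int x\,\partial_xQ\,dx$ to $Q=\chi(x/2D)|\psi_N|^2$. Since $x\lesssim D\rho$ on its support,
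$$\|\psi_N\|_0^2\lesssim\|\psi_N\|^2+D\|\psi_N\|\,\|\psi_N'\|\lesssim D/M.$$
Therefore
$$|(\psi_N',1)|=\Big|\int\psi_N\rho'\Big|\lesssim D^{-1/2}\big(\|\psi_N\|_0+\|\psi_N\|\big)\lesssim M^{-1/2}.$$
By (16) and Lemma 2, $|R_N^{\rm H}|\lesssim M^{-1/2}$. This completes the proof of Theorem 3. ∎

***Discussion —*** At fixed suprathreshold drive, the coefficient of variation of the intervals is asymptotically proportional to $\sigma$. A small fixed error in the linear response, uniform in frequency, therefore needs order $\mathrm{CV}^{-1}$ variables. Membrane potential moments attain this order through (14). The spectral closure with even $N$ needs at least order $\mathrm{CV}^{-2}$.

Separation of time scales does not prevent the failure. When $\sigma^{-1}\ll N\ll\sigma^{-2}$, every discarded mode decays much faster than the membrane potential, yet the error is exponentially large. Inverting $\mathbf U$ forces the interpolation conditions (9). These multiply a diffusive correction of order $D$ at the reset by $B(s)$. At fixed frequency in this range, the error changes from decay to growth at $\nu_0=1/(\pi\tau)$, about 16 Hz for $\tau=20$ ms. Closure (14), in the range of Theorem 3, also avoids the false instability: the maximum principle gives $|R_N^{\rm H}|\lesssim1/D$ on the right half-plane.

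These results are asymptotic, and we have not evaluated their constants. They do not contradict the simulations of [9], which use at most six moments at moderate noise. We have not shown that order $\sigma^{-2}$ moments suffice for the spectral closure. For (14), we make no claim about positivity, modulation of the variance, or large inputs.

---

[1] J. W. Zhang and A. V. Rangan, J. Comput. Neurosci. **38**, 355 (2015).

[2] Y. Shao, J. Zhang, and L. Tao, PLoS Comput. Biol. **16**, e1007265 (2020).

[3] L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).

[4] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[5] E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. **9**, e1003301 (2013).

[6] B. Pietras, N. Gallice, and T. Schwalger, Phys. Rev. E **102**, 022407 (2020).

[7] G. V. Vinci and M. Mattia, Phys. Rev. E **110**, 034303 (2024).

[8] L. Falorsi, G. V. Vinci, and M. Mattia, arXiv:2607.20699 (2026).

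[9] G. V. Vinci, R. Benzi, and M. Mattia, *Self-consistent moment dynamics for networks of spiking neurons*, arXiv:2507.05117 (2025).

[10] *Moment closure through spectral expansion in open stochastic systems*, arXiv:2508.10654 (2025).

[11] N. N. Lebedev, *Special Functions and Their Applications* (Dover, 1972), Ch. 10.

[12] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[13] B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).

[14] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Chs. 2 and 7.

[15] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain* (AMS, 1935), Ch. VIII.

[16] H. Grad, Commun. Pure Appl. Math. **2**, 331 (1949).

[17] P. Lesaint and P.-A. Raviart, in *Mathematical Aspects of Finite Elements in Partial Differential Equations* (Academic Press, 1974), p. 89.

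[18] R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer, 1993).
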